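# A DOUBLY EXPONENTIAL LOWER BOUND FOR MARGIN MAXIMIZATION BY FACTORWISE SPECTRAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-head Muon orthogonalizes the updates of the key and query factors of $W=KQ^\top$ separately. Its continuous-time idealization, the factorwise polar flow, is known to converge locally to a certified max-margin product. We show that this guarantee has no efficient global counterpart, even when the head width $h$ is at least the embedding dimension $d$. For every fixed $\varepsilon\in(0,1/4)$ and every large power of two $d$, we construct a softmax-attention dataset with $M\le 2^{O(d)}$ comparisons and optimal margin one. On this dataset, the margin of the flow stays below $\varepsilon$ from time $1$ until time $\exp(2^{\Omega(d)})\ge\exp(M^{\Omega(1)})$. This holds almost surely from sufficiently small Gaussian initialization: with independent factors if $h\ge2d$, and with tied factors or one zero factor if $h\ge d$. On the same data, with cross-entropy loss, the polar flow applied directly to $W$ reaches half the optimal margin in time $O(d^2)$. For that loss we also prove an upper bound in terms of the smallest singular value of the factors, and the construction shows that this dependence is nearly optimal.

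## 1 INTRODUCTION

Muon (Jordan et al., 2024) replaces each matrix update by an approximation of its polar factor. For a linear classifier on separable data, exact polar updates maximize the operator-norm margin at a polynomial rate (Fan et al., 2025). In an attention head, the matrix that determines the logits is a product $KQ^\top$, and the optimizer acts on its two factors.

Anonymous (2026) studies this situation through the *factorwise polar flow*. Under four conditions on the optimal product, trajectories that start near it, at a large logit scale, converge at a polynomial rate. The global margin bound in that work depends on an integrated coercivity, and it is left open how fast this quantity grows from an ordinary initialization.

Full width is the most favorable case for a global rate. When $h\ge d$ there is no rank constraint, and the cross-entropy loss is convex in the product. The polar flow also moves at unit speed however small its gradient is. In matrix factorization, this property removes the long saddle plateaus of gradient descent (Kang et al., 2026; Rhee et al., 2026). One might therefore expect factorization to cost at most a polynomial factor in time. We show that the cost can be doubly exponential.

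The mechanism is visible on diagonal factors $K=Q=\operatorname{diag}(u)$. Each $u_i$ moves at unit speed, but a coordinate near zero hardly changes the product entry $u_i^2$. Our data keep almost all of the gradient on coordinates that have just turned around near zero. Meanwhile, orthogonalization lets very small gradient entries steer other coordinates back toward zero. A stage that multiplies the elapsed time by $1+\rho$ then improves the normalized margin by only $O(\rho^2)$. The main difficulty is to reuse $d$ coordinates for $2^{\Omega(d)}$ stages without reactivating an earlier training constraint.

**Contributions.** All results concern one head of width $h\ge d$, with fixed tokens and exact orthogonalization.

- **Lower bound.** On a dataset of size $2^{O(d)}$, every solution from the initializations listed in the abstract keeps its margin below an $\varepsilon$ fraction of the optimum from time $1$ to time $\exp(2^{\Omega(d)})$ (Theorem 5.2). One dataset works for all widths $h\ge d$ and all $C^2$ losses with negative derivative. For cross-entropy at $h=d$, it satisfies all four conditions of the local theory.
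- **Nearly matching upper bound.** For cross-entropy, suppose that the normalized factors keep their singular values above $\mu$. Then half the optimal margin is reached in time exponential in $1/\mu$, up to a logarithmic factor in the exponent (Theorem 4.2). Our example needs time $\exp(\mu^{-(1-\varepsilon)})$.
- **Robustness.** The lower bound persists under sufficiently small perturbations of the data and the initialization. It also holds for discrete updates with any fixed momentum and sufficiently small step size (Corollary 5.3).

## 2 Related work

**Implicit bias of spectral updates.** Fan et al. (2025) prove margin rates for directly parameterized classifiers. For homogeneous networks, Tsilivis et al. (2026) and Gronich & Vardi (2026) identify limit directions as KKT points. The closest work is Anonymous (2026), from which we take the model, the solution concept, the dissipation and residual, and the cross-Gram monotonicity used in Appendix D. Our upper bound follows the scheme of its Theorem 5.2, with a stronger coercivity inequality at full width and the smoothed margin of Lyu & Li (2020).

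**Muon on factorized problems.** Kang et al. (2026), Ma et al. (2026), and Rhee et al. (2026) find uniform spectral growth or fast convergence for squared-loss matrix factorization. Among negative results, Parshakova et al. (2026) use nonsmooth objectives, and Gonon et al. (2026) use nonvanishing step sizes. Our loss is smooth, and the slowdown already occurs in continuous time.

**Slow trajectories.** Gradient descent maximizes margins only at a logarithmic rate (Soudry et al., 2018), and it can take exponential time to pass a chain of saddles (Du et al., 2017). In both cases the iterates slow down, whereas the polar flow does not. Fictitious play can take exponential time in two-player potential games (Panageas et al., 2023). With many players it can take doubly exponential time to reach exponentially small error (Anagnostides et al., 2026). Those proofs, like ours, use long sequences of stages of growing duration. They design a payoff table, whereas we must work with a convex function of a full-width product, and our error stays constant. Prescribing a trajectory first and fitting a convex objective afterwards is in the spirit of Bolte & Pauwels (2022). We know of no earlier superpolynomial time lower bound for full-width factorwise spectral updates.

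## 3 Problem Setting

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, and $\|\cdot\|_F$ for the operator, nuclear, and Frobenius norms. The $d$-th largest singular value is $\sigma_d$, and $\circ$ is the entrywise product.

**Model and objective.** Each training sequence has one query $x\in\mathbb R^d$, one target key, and finitely many competitor keys. A competitor $x_j$ defines the comparison $\Delta_j=(x_{\rm target}-x_j)x^\top$ and the margin $m_j(W)=\langle W,\Delta_j\rangle$. There are $M$ comparisons in total, counted with multiplicity. The attention probability of the target and the training loss are

$$
\alpha(W)=\Big(1+\sum_{j\text{ in the sequence}}e^{-m_j(W)}\Big)^{-1},\qquad L(W)=\sum_{\text{sequences}}\ell(\alpha(W)).
$$

Throughout, $\ell\in C^2((0,1))$ and $\ell'<0$. *Cross-entropy* means $\ell(\alpha)=-\log\alpha$. This is the model of Anonymous (2026) with unit temperature, target utility one, and competitor utility zero. The negative gradient is

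$$
Z(W)=-\nabla L(W)=\sum_{\text{sequences}}|\ell'(\alpha)|\,\alpha^2\sum_j e^{-m_j(W)}\Delta_j. \tag{3.1}
$$

**Update rule.** The unnormalized factors $K,Q\in\mathbb R^{d\times h}$, with $h\ge d$ and $W=KQ^\top$, follow

$$
\dot K\in\partial\|\cdot\|_*\big(Z(W)Q\big),\qquad \dot Q\in\partial\|\cdot\|_*\big(Z(W)^\top K\big). \tag{3.2}
$$

Dots denote derivatives in optimizer time $s$, which corresponds to the sum of the step sizes. The set $\partial\|\cdot\|_*(X)$ consists of the maximizers of $\langle S,X\rangle$ over $\|S\|_{\rm op}\le1$. Every maximizer satisfies $Sb=a$ and $S^\top a=b$ for each singular pair $(a,b)$ of $X$ with positive singular value. In particular, $S^\top X=|X|:=(X^\top X)^{1/2}$. When $X$ has rank $d$, the only maximizer is $\operatorname{polar}(X)$.

A *solution* is any absolutely continuous curve that satisfies (3.2) almost everywhere. The *direct flow* is $\dot W\in\partial\|\cdot\|_*(Z(W))$.

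**Margins and target conditions.** Define

$$
\operatorname{marg}(W)=\frac{\min_j m_j(W)}{\|W\|_{\rm op}},\qquad \gamma=\max_{W\neq0}\operatorname{marg}(W).
$$

The data are *separable* if $\gamma>0$. At $h=d$, the local theory of Anonymous (2026, Assumption 6.1) uses the following conditions.

- (MM) A convex combination $\Delta^\star$ of the comparisons is invertible, and $W^\star=\operatorname{polar}(\Delta^\star)$ has minimum margin $\|\Delta^\star\|_*$.
- (TC) Targets have larger utility than competitors, and $\ell'(1)<0$.
- (SC) Comparisons outside that combination have strictly larger margin at $W^\star$.
- (ND) The Hessian of the nuclear norm at $\Delta^\star$ is positive definite on zero-sum changes of the weights in that combination.

## 4 Margin convergence with well-conditioned factors

We first identify what a slow trajectory must do. For a matrix $Y$, define the dissipation and the residual by

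$$
\mathcal D_Y(K,Q)=\|YQ\|_*+\|Y^\top K\|_*-2\langle Y,KQ^\top\rangle,\qquad r_Y(K,Q)=\|Y\|_*-\langle Y,KQ^\top\rangle .
$$

**Lemma 4.1** (Full-width coercivity)**.** *If all $d$ singular values of $K$ and of $Q$ lie in $[\mu,1]$, then for every $Y\in\mathbb R^{d\times d}$,*

$$
\mathcal D_Y(K,Q)\ge\frac{2\mu}{1+\mu}\,r_Y(K,Q).
$$

Equality holds at $Y=I$ and $K=Q=\mu I$. Unlike Lemma 5.1(ii) of Anonymous (2026), the bound does not depend on the conditioning of $Y$.

**Theorem 4.2** (Upper bounds)**.** *Consider separable data and the cross-entropy loss.*

(a) *Every solution of the direct flow from $W(0)=0$ satisfies $\operatorname{marg}(W(s))\ge\gamma-L(0)/s$ for $s\ge L(0)/\gamma$.*

(b) *Let $(K,Q)$ solve (3.2) with $\|K(0)\|_{\rm op},\|Q(0)\|_{\rm op}\le1$. Put $L_0=L(W(0))$ and $\mu(s)=\min\{\sigma_d(K(s)),\sigma_d(Q(s))\}/(s+1)$. Then, for every $S\ge0$,*

$$
\gamma-\frac{\min_jm_j(W(S))}{(S+1)^2}\le(\gamma+L_0)\exp\left(-\int_0^S\frac{2\mu(s)}{1+\mu(s)}\,\frac{ds}{s+1}\right).
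$$

*In particular, if $\mu(s)\ge\mu>0$ on $[1,S]$ and $S\ge2(2+2L_0/\gamma)^{1/\mu}$, then $\operatorname{marg}(W(S))\ge\gamma/2$.*

**Proof sketch.** The function $-\log(e^L-1)$ is a soft minimum of linear forms. It grows at rate at least $\gamma$ along the direct flow. Along the factorwise flow, Lemma 4.1 contracts its normalized gap (Appendix A).

## 5 A doubly exponential lower bound

**Assumption 5.1** (Initial direction)**.** Either $K_0$ and $Q_0$ agree and are injective on some $d$-dimensional subspace of $\mathbb R^h$, or one of them is zero and the other has rank $d$.

The first alternative holds whenever the stacked $2d\times h$ matrix has rank $2d$. It therefore holds almost surely for independent Gaussian factors when $h\ge2d$. For every $h\ge d$, the assumption holds almost surely for tied Gaussian factors, and for one Gaussian and one zero factor.

**Theorem 5.2** (Lower bound)**.** *For every $\varepsilon\in(0,1/4)$ there are $c,C>0$ with the following property. For every sufficiently large power of two $d$, there are a dataset of $d$ sequences and numbers $\mu,T>0$ with*

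$$
T\ge\exp\big(\mu^{-(1-\varepsilon)}\big)\ge\exp\big(2^{cd}\big)
$$

*such that the following hold for every loss $\ell$ as in Section 3 and every width $h\ge d$.*

(a) *The keys have norm at most $C$, the queries lie in $\{\pm1\}^d$, and $M\le2^{Cd}$. The optimal margin is $\gamma=1$. At $h=d$, conditions* (MM), (SC), *and* (ND) *hold, and so does* (TC) *if $\ell'(1)<0$.*

(b) *For every $(K_0,Q_0)$ satisfying Assumption 5.1, there is $\lambda_0>0$ such that every solution of (3.2) from $\lambda(K_0,Q_0)$ with $0<\lambda\le\lambda_0$ satisfies*

$$
\operatorname{marg}(W(s))<\varepsilon,\qquad \sigma_d(K(s)),\ \sigma_d(Q(s))>\mu\,(s+1)\qquad(1\le s\le T). \tag{5.1}
$$

(c) *If $K(0)=Q(0)=\lambda O$ with $OO^\top=I_d$ and any $\lambda\in(0,1]$, then the solution is unique on $[0,T]$ and satisfies (5.1).*

For cross-entropy, this dataset has $L(0)\le d\log(1+M)=O(d^2)$. The direct flow thus reaches margin $1/2$ in time $O(d^2)$, while the factorwise flow needs time at least $\exp(M^{c/C})$. The second inequality in (5.1) also shows that the exponent $1/\mu$ in Theorem 4.2(b) cannot be replaced by $\mu^{-a}$ for any $a<1$.

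The discrete algorithm with momentum $\beta\in[0,1)$ and step size $\eta$ is

$$
B_{t+1}=\beta B_t+(1-\beta)Z(W_t)Q_t,\qquad K_{t+1}\in K_t+\eta\,\partial\|\cdot\|_*(B_{t+1}),\qquad B_0=0,
$$

with the analogous simultaneous update for $Q$.

**Corollary 5.3** (Robustness)**.** *Fix a loss, a width, an initial point covered by Theorem 5.2(b) or (c), and $\beta\in[0,1)$. Then (5.1) holds for every solution when the tokens and the initial point range over a sufficiently small open neighborhood. For sufficiently small $\eta$, it also holds for the discrete iterates at the times $s=t\eta\in[1,T]$.*

Consequently, no genericity assumption on the tokens removes the example.

**Proof sketch.** We prescribe a diagonal path with slopes $\pm1$, in which stage $k$ has relative length $\rho_k=k^{-1/2-\varepsilon/4}$. The sum of the $\rho_k$ determines $\log T$, and the sum of the $\rho_k^2$ determines the gain in margin. Stage $k$ brings a group of coordinates, indexed by the binary digits of $k$, close to zero. About $2^r$ stages later, one of these coordinates is far from zero, and this keeps the old comparison inactive (Appendix B).

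A fixed-point argument then tunes the keys so that the exact softmax gradient changes sign at the prescribed times, one coordinate at a time (Appendix C). Each sign change is transverse, which makes the path the unique solution of the full matrix inclusion. Solutions from small initializations converge to it (Appendix D).

## 6 Scope and limitations

The theorem bounds a convergence time from below. It does not assert that the flow fails to converge. The dataset is a worst-case construction with long sequences that contain repeated keys, and its constants are large. The threshold $\lambda_0$, and the neighborhood and step-size threshold of Corollary 5.3, come from compactness and are not quantified. Part (c) needs no such threshold. We do not cover Newton–Schulz approximations or weight decay, and we make no almost-sure claim for independent Gaussian factors when $d\le h<2d$. Whether a doubly exponential upper bound holds without an assumption on conditioning is not settled here.

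## REFERENCES

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

Anonymous. Implicit bias of factorwise spectral optimization in self-attention. Submitted to ICLR 2027, 2026.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. *ICML*, 2026.

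K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024.

C. Kang, J. Yun, B. Shin, Y. Cho, and C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

M. Rhee, J. Simon, and D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

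D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

N. Tsilivis, E. Gronich, J. Kempe, and G. Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *JMLR*, 2026.

# Supplementary Material

Appendix A proves the upper bounds. Appendix B builds the path and the dataset, and Appendix C matches the gradient to the path. Appendix D passes from the path to arbitrary solutions.

## A Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* The case $\mu=0$ is operator–nuclear duality, so let $\mu>0$. Multiplying $K$ and $Q$ on the left by orthogonal matrices, we may assume that $Y=\Sigma$ is diagonal and nonnegative. Put $A=KK^\top$, $B=QQ^\top$, and $W=KQ^\top$. Testing the two nuclear norms on the contractions $B^{-1/2}Q$ and $A^{-1/2}K$ gives

$$
\mathcal D_\Sigma\ge\big\langle\Sigma,\ A^{1/2}+B^{1/2}-W-W^\top\big\rangle .
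$$

Let $t=\mu/(1+\mu)$. For $b\in[\mu,1]$ we have $b-b^2\ge t(1-b^2)$. Also, $A+B-W-W^\top=(K-Q)(K-Q)^\top\succeq0$. Hence

$$
A^{1/2}+B^{1/2}-W-W^\top\succeq t(2I-A-B)+t(A+B-W-W^\top)=t(2I-W-W^\top).
$$

Pairing with $\Sigma$ gives $\mathcal D_\Sigma\ge2t\,r_\Sigma$. □

*Proof of Theorem 4.2.* Let $\Phi=-\log(e^L-1)$, so that $\Phi>-L$. Expanding the product over sequences gives

$$
e^{L(W)}-1=\sum_\Delta e^{-\langle W,\Delta\rangle},
$$

where $\Delta$ ranges over the nonempty sums that use at most one comparison from each sequence. Thus $Y=\nabla\Phi(W)$ is a convex combination of such sums, and it is a positive multiple of $Z(W)$. Each sum has inner product at least $\gamma$ with an optimal matrix of unit norm. Therefore

$$
\|Y\|_*\ge\gamma,\qquad \Phi\le\langle Y,W\rangle,\qquad \Phi\le\min_jm_j(W).
$$

Along the direct flow, $\dot\Phi=\|Y\|_*\ge\gamma$ and $\|W(s)\|_{\rm op}\le s$. This proves (a).

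For (b), put $\tau=s+1$, $\varphi=\Phi/\tau^2$, and $\kappa=2\mu(s)/(1+\mu(s))\le1$. Both $K/\tau$ and $Q/\tau$ are contractions. Lemma 4.1 gives, almost everywhere,

$$
\tau\dot\varphi=\mathcal D_Y(K/\tau,Q/\tau)+2\big(\langle Y,W\rangle/\tau^2-\varphi\big)\ge\kappa(\gamma-\varphi).
$$

Integrating and using $\gamma-\varphi(0)\le\gamma+L_0$ proves the displayed bound. If $\mu(s)\ge\mu$ on $[1,S]$, that bound is at most $(\gamma+L_0)(2/(S+1))^\mu$, which gives the last claim. □

## B The path and the dataset

### B.1 Parameters and stages

Fix $\varepsilon$, and set $\nu=1/2+\varepsilon/4$ and $J=100$. Choose a multiple $P\ge1212$ of $12$ such that

$$
2^{\varepsilon r/2}\ge1024\cdot43J^2r^2\qquad\text{whenever }2^r>P/16. \tag{B.1}
$$

Next choose a large integer $k_0$ and put $k_1=2k_0$. Finally, let $d$ be large. We write $o(1)$ for quantities that can be made arbitrarily small by the choice of $k_0$, uniformly over all stages and all sufficiently large $d$. In Appendices B and C, constants $C$ depend only on $\varepsilon$, $P$, and $k_0$.

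Set $n=\lfloor d/(10P)\rfloor$, $N=2^n$, and $\delta=4^{-d}$. For $k\ge k_0$, let

$$
\rho_k=k^{-\nu},\qquad s_{k+1}=(1+\rho_k)s_k,\qquad b_k=s_{k+1}-s_k=\rho_ks_k .
$$

*Stage* $k$ is the interval $[s_k,s_{k+1}]$. The lengths $b_k$ are nondecreasing, $b_{k+1}/b_k=1+o(1)$, and $\sum_{k\ge k_0}\rho_k^2=o(1)$. Choose the smallest $s_{k_0}$ for which $b_{k_0}\ge10\sqrt d$ and $\Pi=\exp(2s_{k_1}^2)$ is an integer. Then $\Pi\le2^{Cd}$.

On stage $j$ we use the *stage time* $v=j+(s-s_j)/b_j$, which we restrict to $[k_0,N]$. In Appendices B and C, $j=\lfloor v\rfloor$ and primes denote $d/dv$. Derivatives at corners are one-sided.

### B.2 The path

Number the coordinates $0,\dots,d-1$, and reserve $0$ and $1$. For each integer $a\in[k_1-J,N-1]$, define a probability vector $g^a$ supported on the following labeled coordinates:

- for each $r=1,\dots,n$, the *digit coordinate* labeled $(a\bmod P,\ r,\ \lfloor a/2^r\rfloor\bmod8)$, with weight $1/(4r^2)$;
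- the *magnitude coordinate* labeled $(a\bmod P,\ \lfloor\log_2a\rfloor)$, with the remaining weight, which exceeds $1/2$.

There are at most $9Pn\le d-2$ labels, so distinct labels can be assigned to distinct unreserved coordinates. Call $a$ a *visit* of coordinate $i$ if $g^a_i>0$. Coordinate $1$ is given the visits $k_1,k_1+P,k_1+2P,\dots$ below $N$, and coordinate $0$ has none. Two visits of the same coordinate differ by at least $P$.

Define $\bar u_i$ as follows. It starts at $\bar u_i(0)=0$ with slope $+1$. If its next visit is $a'$, it rises until the first grid time $s_k$ at which

$$
\bar u_i(s_k)-(s_{a'}-s_k)>b_{a'}. \tag{B.2}
$$

It then has slope $-1$ until $s_{a'}$, where it starts to rise again. If no visit remains, it keeps rising.

To make all turning times distinct, let $\omega=s_N^{-3}$ and delay coordinate $i$ by $i\omega$:

$$
u_i(s)=s\quad(s\le i\omega),\qquad u_i(s)=i\omega+\bar u_i(s-i\omega)\quad(s\ge i\omega).
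$$

Then $\bar u_i\le u_i\le\min\{s,\bar u_i+2d\omega\}$. Put $x_i=(u_i/s)^2$ and $X_a=\langle g^a,x\rangle$. Note that $x_0\equiv1$.

**Lemma B.1** (Path estimates)**.**

(i) *At each visit $a$, we have $b_a<\bar u_i(s_a)\le3b_a$. A rise after a visit lasts more than $P/3$ stages, and a descent lasts at least two stages. No coordinate turns before $s_{k_0+2}$.*

(ii) *We have $u_i(s)\ge\rho_Ns$. Moreover, $u_i(s)$ is at least the distance from $s$ to $\{0\}\cup\{s_a:a\text{ is a visit of }i\}$.*

(iii) *Always $|x_i'|\le4\rho_j$. In addition,*

$$
X_a\le(|v-a|+4)^2\rho_j^2,\quad |X_a'|\le(2|v-a|+7)\rho_j^2\qquad(|v-a|\le P), \tag{B.3}
$$

$$
X_a'\ge(2(v-a)+1)\rho_j^2\qquad(1\le v-a\le P/3). \tag{B.4}
$$

*Proof.* We argue by induction over the visits. At the preceding visit $a$, the left side of (B.2) is at most $3b_a-Pb_a<0$. If there is no preceding visit, it is negative at $k=k_0$ and $k=k_0+1$, because $s_{k_1-J}>2s_{k_0+1}$ for large $k_0$. During a rise it grows by at most $2b_{a'}$ per stage, and it would exceed $b_{a'}$ at $k=a'$. Its first value above $b_{a'}$ is $\bar u_i(s_{a'})$, which proves the bounds at visits.

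The peak between the two visits occurs at time

$$
\tfrac12(s_a+s_{a'})+\tfrac12\big(\bar u_i(s_{a'})-\bar u_i(s_a)\big),
$$

with $s_a=0$ for the first rise. Hence a rise after a visit has length at least $(P/2-1)b_a$, and a descent has length at least $(P/2-2)b_{a'}$. This proves (i).

The ratio $\bar u_i/s$ does not decrease during a rise and decreases during a descent. At a visit $a$ it exceeds $\rho_a$. Together with the unit slopes, this gives (ii).

For (iii), differentiate to obtain

$$
x_i'=2\,\frac{b_j}{s}\,\frac{u_i}{s}\Big(\dot u_i-\frac{u_i}{s}\Big).
$$

If $g_i^a>0$ and $|v-a|\le P$, then $u_i/s\le(|v-a|+3+o(1))\rho_j$. If also $1\le v-a\le P/3$, then $\dot u_i=1$ and $u_i/s\ge(v-a+1-o(1))\rho_j$. Substitute these bounds and average with the weights $g^a$. □

### B.3 The dataset

Let $\xi_i^k\in\{\pm1\}$ be the slope of $\bar u_i$ on stage $k$. Call $(i,k)$ a *turn* if $\xi_i^k\ne\xi_i^{k-1}$. Each turn carries a parameter $\theta_i^k\in[1/2,3/2]$, which is chosen in Appendix C. For all other pairs, $\theta_i^k=1$. For $k_0\le k\le N$, define

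$$
z^k=c_ke_0+y^k+\delta\,\theta^k\circ\xi^k,\qquad
(y^k,\pi_k)=\begin{cases}(0,\ \Pi^{k_1-k}),&k<k_1,\\[2pt] \big(\sum_{a=k-J}^{k-1}g^a,\ 1\big),&k\ge k_1.\end{cases}
$$

Let $w^\star=\mathbf 1-2e_1$, and add two more vectors:

$$
z^\star=\tfrac12e_0+\tfrac1{2d}w^\star,\qquad z^\dagger=\tfrac\varepsilon2e_0-2e_1,\qquad\pi_\star=\pi_\dagger=1 .
$$

For each index $k\in\{k_0,\dots,N,\star,\dagger\}$, consider the function of $v$ given by

$$
f_k=\langle z^k,x\rangle-s^{-2}\log\pi_k .
$$

Set $c_{k_1}=\varepsilon/4$, and determine the other $c_k$ from $f_{k-1}(k)=f_k(k)$ for $k_0<k\le N$. Then each $c_k$ is an affine function of $\theta$, and $F(v)=f_{\lfloor v\rfloor}(v)$ is continuous.

The dataset has one sequence for each row $\chi$ of a $d\times d$ Hadamard matrix. Its query is $\chi$ and its target key is $0$. For each index $k$, it has $\pi_k$ copies of the competitor $-z^k\circ\chi$. The comparisons are therefore $\operatorname{diag}(z^k)\chi\chi^\top$.

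At $W=\operatorname{diag}(w)$, such a comparison has margin $\langle z^k,w\rangle$, which does not depend on $\chi$. Since $\sum_\chi\chi\chi^\top=dI$, formula (3.1) shows that, for every loss, $Z(\operatorname{diag}(u\circ u))$ is a positive multiple of $\operatorname{diag}(\zeta)$, where

$$
\zeta(s)=\sum_k\pi_ke^{-\langle z^k,u\circ u\rangle}z^k=\sum_ke^{-s^2f_k}z^k. \tag{B.5}
$$

### B.4 Only the current comparison is active

Write $D_k=f_{k-1}-f_k$, so that $D_k(k)=0$.

**Lemma B.2** (Separation)**.** *For every choice of $\theta$, the following hold on $[k_0,N]$.*

(i) *$D_k'\ge\rho_j^2$ whenever $|v-k|\le1$.*

(ii) *$f_k-F\ge\rho_j^2/3$ whenever $\operatorname{dist}(v,[k,k+1])\ge1/2$. The same bound holds everywhere for $k\in\{\star,\dagger\}$.*

(iii) *$0<c_k\le C$ for all $k$, and $c_k\ge2$ for $k<k_1$.*

*Proof.* The terms containing $\delta$ change each difference and each derivative below by at most $12\delta d\le\rho_N^2$.

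**Growth of $F$.** For $j\ge k_1$, sum (B.3) and (B.4) over $a=j-J,\dots,j-1$. This places $F'/\rho_j^2$ between $J^2+2J-1$ and $J^2+10J+1$. For $j<k_1$, the term $-2(k_1-j)s_{k_1}^2/s^2$ gives $F'\ge3\rho_j$. Thus

$$
F'\ge J^2\rho_j^2\ \text{ everywhere},\qquad F'\le2J^2\rho_j^2\ \text{ for }j\ge k_1. \tag{B.6}
$$

By (B.3) and (B.6), we have $F=\varepsilon/4+o(1)$ on $[k_1,N]$, and $c_k=\varepsilon/4+o(1)$ for $k\ge k_1$. For $k\le k_1$, the matching condition gives $2-\rho_N^2\le c_{k-1}-c_k\le C$. This proves (iii).

**Adjacent differences.** For $k>k_1$, the function $D_k$ equals $X_{k-1-J}-X_{k-1}$ up to a constant and the $\delta$ terms. Let $t=v-k+1\in[-44,P/4+1]$. Then (B.3) and (B.4) give

$$
D_k'\ge\big(2(t+J)+1-2|t|-7-1\big)\rho_j^2\ge\rho_j^2 .
$$

For $k\le k_1$, the function $D_k$ equals $-2s_{k_1}^2/s^2-\langle y^k,x\rangle$ up to a constant and the $\delta$ terms. The first term has derivative at least $3\rho_j$ for $v\le k_1+P/4$. The second vanishes unless $k=k_1$, and in that case its derivative is $o(1)\rho_j$ on $[k_1-45,k_1+P/4]$. Hence

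$$
D_k'\ge\rho_j^2\quad\text{on}\quad\begin{cases}[k-45,\ k+P/4],&k\ge k_1,\\ [k_0,\ k_1+P/4],&k<k_1.\end{cases} \tag{B.7}
$$

This proves (i).

If $v$ lies in the range assigned to $k$ in (B.7), write $f_k-f_j$ as a telescoping sum of adjacent differences. Every term of this sum is nonnegative. If also $\operatorname{dist}(v,[k,k+1])\ge1/2$, the term that involves $f_k$ is at least $\rho_j^2/3$. This proves (ii) on these ranges. Three ranges and the two extra indices remain.

**Later comparisons: $k\ge k_1$ and $v<k-45$.** We have $\sum_{r=1}^J(r+4)^2=380350<40J^2-1$, and every $X_a$ is nonnegative. So (B.3), applied at stage time $k$, gives

$$
f_k(v)\ge F(k)-40J^2\rho_k^2+X_{k-1}(v)\qquad\text{for all }v. \tag{B.8}
$$

For $v<k-45$, (B.6) now yields $f_k(v)\ge F(k-40)\ge F(v+1)\ge F(v)+\rho_j^2$.

**Earlier comparisons: $k<k_1$ and $v>k_1+P/4$.** Let $t=\log(s/s_{k_1})\ge\rho_{k_1}$. Telescoping gave $f_k(k_1)\ge F(k_1)$, so

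$$
f_k(v)-F(k_1)\ge2(1-e^{-2t})-\rho_N^2\ge\min\{1,t\}-\rho_N^2 .
$$

By (B.6), $F(v)-F(k_1)\le o(1)\min\{1,t\}$. Hence $f_k-F\ge\rho_{k_1}/2-\rho_N^2\ge\rho_j^2$.

**Earlier comparisons: $k\ge k_1$ and $v>k+P/4$.** Put $a=k-1$. By (B.6) and (B.8), it suffices to prove

$$
X_a(v)\ge43J^2\sum_{i=k}^j\rho_i^2. \tag{B.9}
$$

Suppose first that $j\ge4a$. The magnitude coordinate of $g^a$ has no visit after $2a$, and $s\ge s_{4a}\ge2s_{2a}$. Lemma B.1(ii) gives $X_a\ge1/8$, whereas the right side of (B.9) is $o(1)$.

Suppose now that $j<4a$. Choose $r$ with $2^{r+1}\le j-a<2^{r+2}$. Then $r\le n$ and $P/16<2^r\le j$. For every integer $a'$ with $|a'-j|\le2^r$,

$$
\lfloor a'/2^r\rfloor-\lfloor a/2^r\rfloor\in\{1,\dots,5\}.
$$

Hence the $r$-th digit coordinate $i$ of $g^a$ has no visit in $[j-2^r,j+2^r]$. By Lemma B.1(ii),

$$
\frac{u_i}{s}\ge\min\Big\{1-\frac1{1+2^r\rho_j},\ 2^r\rho_{j+1}\Big\}\ge\frac12\min\{1,2^r\rho_j\}.
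$$

Therefore $X_a\ge\min\{1,4^r\rho_j^2\}/(16r^2)$. The sum in (B.9) is at most $2^{r+2}\rho_a^2\le64\cdot2^r\rho_j^2$. The ratio of $X_a$ to this sum is thus at least

$$
\frac{\min\{j^{2\nu}2^{-r},\,2^r\}}{1024r^2}\ge\frac{2^{\varepsilon r/2}}{1024r^2},
$$

and (B.1) gives (B.9).

**The indices $\star$ and $\dagger$.** We have $f_\star\ge1/2-1/(2d)$ and $F\le\varepsilon/4+o(1)$, which settles $\star$. Next, $f_\dagger=\varepsilon/2-2x_1$. On $[k_1,N]$, coordinate $1$ is always within $P$ stages of a visit, so $x_1=o(1)$. For $v\le k_1$, put $t=s_{k_1}/s-1$. The visit at $k_1$ gives

$$
x_1\le u_1/s\le t+4\rho_{k_1}(1+t)\le2t+o(1),
$$

while telescoping gives $F\le f_{k_1-1}\le\varepsilon/4-4t+o(1)$. In both ranges, $f_\dagger-F\ge\varepsilon/4-o(1)$. □

## C Matching the gradient to the path

**Lemma C.1** (Exact signs)**.** *The parameters $\theta$ can be chosen so that the following hold on $[0,s_N]$. Away from the turning times of $u_i$, the entry $\zeta_i$ is nonzero and has the sign of $\dot u_i$. At each turning time, $\zeta_i=0$, and both one-sided derivatives of $\zeta_i$ are nonzero and have the sign of the new slope.*

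*Proof.* Fix $k$ with $k_0<k\le N$, and consider the window $|v-k|\le1/2$. Put $\psi=s^2D_k$ and $q=1/(1+e^{-\psi})$. By (B.5),

$$
\frac{\zeta}{e^{-s^2f_{k-1}}+e^{-s^2f_k}}=qz^k+(1-q)z^{k-1}+R,
$$

where $R$ collects all other indices. By Lemma B.2(ii), each of their relative weights is at most $e^{-b_j^2/3}$. By Lemma B.2(iii), all the vectors $z$ have $\ell_1$ norm at most $C$. So the logarithmic $s$-derivative of each relative weight has magnitude at most $Cs\le2CNb_j$. Since $b_j\ge10\sqrt d$, we obtain, for large $d$,

$$
\|R\|_\infty,\ \|\dot R\|_\infty\le CN^2b_je^{-b_j^2/3}\le\delta/100. \tag{C.1}
$$

**Coordinates that do not turn.** The vector $c_ke_0+y^k$ is nonnegative and is supported on coordinates that rise during stage $k$. Hence $\xi_i^kz_i^k\ge\delta/2$ for all $i$ and $k$. If $(i,k)$ is not a turn, (C.1) gives the required sign throughout the window.

**Coordinates that turn.** If $(i,k)$ is a turn, Lemma B.1(i) gives $y_i^{k-1}=y_i^k=0$ and $\theta_i^{k-1}=1$. So $\xi_i^k\zeta_i$ is a positive multiple of

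$$
H=q\theta_i^k-(1-q)+\xi_i^kR_i/\delta .
$$

Wherever $|\psi|\le2$, Lemma B.2(i) gives

$$
\dot\psi=2\psi/s+s^2D_k'/b_j\ge b_j-4/s\ge1 .
$$

Thus $\{|\psi|\le2\}$ is an interval containing $s_k$. To its left, $q<0.12$ and $H<0$. To its right, $q>0.88$ and $H>0$. On the interval itself,

$$
\dot H\ge\tfrac32q(1-q)-0.01>0.1 .
$$

It remains to place the zero of $H$ at the turning time $s_k+i\omega$. This is the equation

$$
\theta_i^k=\frac{1-q-\xi_i^kR_i/\delta}{q}\bigg|_{s=s_k+i\omega}. \tag{C.2}
$$

At that time $|\psi|\le Cs_Nd\omega\le0.01$, so the right side lies in $[1/2,3/2]$. It depends continuously on $\theta$. Brouwer's theorem, applied to the cube of all turn parameters, solves all the equations (C.2) simultaneously.

**The initial segment.** For $k_0\le v\le k_0+1/2$, Lemma B.2(ii) bounds every other weight, relative to that of index $k_0$, by $e^{-b_{k_0}^2/3}$. For $s\le s_{k_0}$ we have $u=s\mathbf 1$, so each relative weight is monotone in $s$. At $s=0$ it is at most $1/\Pi\le e^{-b_{k_0}^2/3}$, so the same bound holds on all of $[0,s_{k_0}]$. Every entry of $z^{k_0}$ is at least $\delta$. The estimate in (C.1) therefore gives $\zeta>0$ on the initial segment. □

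From now on, $\theta$ is fixed by Lemma C.1. The resulting dataset depends on neither $\ell$ nor $h$.

## D Proofs of Theorem 5.2 and Corollary 5.3

For $O\in\mathbb R^{d\times h}$ with $OO^\top=I_d$, the *reference curve* is

$$
K(s)=Q(s)=\operatorname{diag}(u(s))\,O .
$$

Along it, both factor gradients are positive multiples of $\operatorname{diag}(\zeta\circ u)O$. By Lemma C.1, their polar factor is $\operatorname{diag}(\dot u)O$ except at finitely many times. So the reference curve solves (3.2) on $[0,s_N]$.

Its product has operator norm $s^2$. The comparisons built from $z^\dagger$, together with Lemma B.1(ii), give

$$
\operatorname{marg}(W(s))\le\varepsilon/2,\qquad\sigma_d(K(s))=\sigma_d(Q(s))\ge\rho_Ns\qquad(0<s\le s_N). \tag{D.1}
$$

### D.1 Uniqueness through rank loss

**Lemma D.1.** *A solution of (3.2) that agrees with a reference curve at a time $\bar s\in(0,s_N)$ agrees with it on $[\bar s,s_N]$.*

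*Proof.* Away from the turning times, both factor gradients have rank $d$. The vector field is then locally Lipschitz, and solutions are unique. It remains to prove uniqueness just after a turning time. At such a time exactly one entry $\zeta_i$ vanishes.

Let $S$ be any admissible velocity of either factor at that point. For $l\ne i$, row $l$ of $S$ equals $\dot u_l$ times row $l$ of $O$, and row $i$ of $S$ is orthogonal to all these rows. So $SO^\top$ is diagonal, with entries $\dot u_l$ for $l\ne i$ and an $i$-th entry in $[-1,1]$. Every admissible $\dot W$ is therefore a convex combination of the two one-sided product velocities of the reference curve.

By Lemma C.1, the $C^1$ function $\det Z(W)$ has nonzero derivatives of the same sign along those two velocities. The inclusion is bounded and has a closed graph. Hence all admissible velocities near the turning point give a derivative of that sign, bounded away from zero. Every solution thus enters the same side of $\{\det Z=0\}$ at once, and stays there for a short time.

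We show that the vector field on that side extends to a $C^1$ field on a full neighborhood. With $B=(QQ^\top)^{1/2}\succ0$, we have

$$
\operatorname{polar}(ZQ)=\operatorname{polar}(ZB)\,B^{-1}Q .
$$

The square matrix $X=ZB$ is near a matrix of rank $d-1$. The smallest eigenvalues of $XX^\top$ and $X^\top X$ are simple there, so they have smooth unit eigenvectors $a(X)$ and $b(X)$. The sign of $\det Z$ determines the sign $\pm$ of $a^\top Xb$. On the corresponding side,

$$
\operatorname{polar}(X)=\operatorname{polar}(X\pm ab^\top).
$$

The matrix $X\pm ab^\top$ is invertible on a full neighborhood, so the right side is smooth there. The same argument applies to $Z^\top K$. All solutions from the turning point therefore solve one locally Lipschitz equation for a short time, and they coincide. □

### D.2 Small initialization

We use the standard closure property of convex differential inclusions.

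**Lemma D.2.** *Let $Z$ be continuous. Consider absolutely continuous curves $(K_m,Q_m)$ on a bounded interval, with convergent initial values. Suppose that $\dot K_m\in\partial\|\cdot\|_*(G_m)$, where $G_m-Z(W_m)Q_m\to0$ in $L^1$, and that the analogous condition holds for $Q_m$. Then a subsequence converges uniformly to a solution of (3.2).*

*Proof.* Along a subsequence, the curves converge uniformly and their bounded velocities converge weak-$*$. The identity $\int\langle\dot K_m,G_m\rangle=\int\|G_m\|_*$ passes to the limit. The limit velocity is a contraction, so $\langle\dot K,ZQ\rangle\le\|ZQ\|_*$ pointwise. Equality therefore holds almost everywhere. The argument for $Q$ is the same. □

**Lemma D.3.** *Let $(K_0,Q_0)$ satisfy Assumption 5.1, and let $\lambda_m\downarrow0$. Every sequence of solutions from $\lambda_m(K_0,Q_0)$ has a subsequence that converges uniformly on $[1,s_N]$ to a reference curve.*

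*Proof.* Constants in this proof may depend on the dataset, the loss, and the width. Let $\tau_0=\max\{\|K_0\|_{\rm op},\|Q_0\|_{\rm op}\}$. By Lemma C.1, the matrix $\bar Z(\tau)=Z(\tau^2I)$ is diagonal and uniformly positive definite for $0\le\tau\le1$. For every contraction $V$, it follows that

$$
\|I-V\|_F^2\le2\operatorname{tr}(I-V)\le C\langle\bar Z(\tau),I-V\rangle. \tag{D.2}
$$

**Frozen gradient.** Consider any solution from $(K_0,Q_0)$ with $Z$ replaced by the constant $Z_0=Z(0)$. Put $\tau=s+\tau_0$, $\Gamma=K^\top Z_0Q$, and $G=(\Gamma+\Gamma^\top)/2$. As in Anonymous (2026, Section 4),

$$
\tau\dot G=\tau\big(|Z_0Q|+|Z_0K|\big)\succeq|\Gamma|+|\Gamma^\top|\succeq2G .
$$

The first inequality uses $\Gamma^\top\Gamma\preceq\tau^2|Z_0Q|^2$, its counterpart for $\Gamma\Gamma^\top$, and operator monotonicity of the square root. Hence $G/\tau^2$ is nondecreasing.

Under the first alternative of Assumption 5.1, $G(0)$ is positive definite on a $d$-dimensional subspace. Under the second, say with $K_0=0$, we have $G(s)=s|Z_0Q_0|+o(s)$, so the same is true for small $s>0$. From then on, unit vectors $e$ in this subspace satisfy

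$$
\|Z_0\|_{\rm op}\|Ke\|\,\|Qe\|\ge e^\top Ge\ge c'\tau^2
$$

for some $c'>0$. So the singular values of the contractions $K/\tau$ and $Q/\tau$ stay bounded below. Their residual $r=r_{Z_0}(K/\tau,Q/\tau)$ satisfies $\tau\dot r=-\mathcal D_{Z_0}(K/\tau,Q/\tau)$. Lemma 4.1 gives $r\to0$ as $s\to\infty$.

**Stability up to unit scale.** Now take a solution of (3.2) from $\lambda(K_0,Q_0)$, and put $\tau=s+\lambda\tau_0\le1$. Define

$$
\hat K=K/\tau,\qquad\hat Q=Q/\tau,\qquad\hat W=W/\tau^2,\qquad r=\langle\bar Z(\tau),I-\hat W\rangle .
$$

While $r$ is below a small constant, (D.2) gives $\sigma_d(\hat K),\sigma_d(\hat Q)\ge1/2$ and $\|Z(W)-\bar Z\|_F\le C\tau^2\sqrt r$. The polar map is Lipschitz in this region. With $\bar S=\operatorname{polar}(\bar Z\hat Q)$, optimality of $\dot K$ gives

$$
\|\bar Z\hat Q\|_*-\langle\bar Z\hat Q,\dot K\rangle\le\big\langle(\bar Z-Z(W))\hat Q,\ \bar S-\dot K\big\rangle\le C\tau^4r .
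$$

The same bound holds for $\dot Q$. The matrix $d\bar Z/d\tau$ is diagonal and of size $O(\tau)$, and the diagonal of $I-\hat W$ is nonnegative. Consequently,

$$
\tau\dot r\le C\tau^2r-\mathcal D_{\bar Z}(\hat K,\hat Q)+C\tau^4r\le C\tau^2r .
$$

By Gronwall's inequality, a sufficiently small value of $r$ grows by at most a factor independent of $\lambda$ before $\tau=1$.

**Passing to the limit.** The rescaled curves $(K,Q)(\lambda_ms)/\lambda_m$ follow the gradient $Z(\lambda_m^2\,\cdot)$, which converges to $Z_0$ locally uniformly. By Lemma D.2 and a diagonal argument, a subsequence converges locally uniformly to a solution with frozen gradient. So $r$ is arbitrarily small at time $\lambda_mS$, once $S$ and then $m$ are large. The stability estimate gives $r\to0$ at $\tau=1$.

By Lemma D.2, a further subsequence of the original curves converges uniformly on $[0,s_N]$ to a solution. Its factors at time $1$ are contractions with product $I$. Hence $\|K(1)-Q(1)\|_F^2\le0$, so $K(1)=Q(1)=O$ with $OO^\top=I$. Since $u(1)=\mathbf 1$, Lemma D.1 identifies the limit with a reference curve on $[1,s_N]$. □

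### D.3 Conclusion

*Proof of Theorem 5.2.* Set $T=s_N-1$ and $\mu=\rho_N/3$. For large $d$,

$$
\log T\ge\sum_{k=k_0}^{N-1}\log(1+k^{-\nu})\ge N^{1-\nu}\ge\mu^{-(1-\varepsilon)}\ge2^{cd}.
$$

Here we used $\nu(1-\varepsilon)<1-\nu$ and $N=2^{\lfloor d/(10P)\rfloor}$.

**Part (a).** Lemma B.2(iii) bounds the keys, and $M\le d(N+2)\Pi^{k_0}\le2^{Cd}$.

The average of the $d$ comparisons with index $\star$ is $\Delta^\star=\operatorname{diag}(z^\star)$. It is invertible, has nuclear norm one, and has polar factor $W^\star=\operatorname{diag}(w^\star)$. At $W^\star$, these comparisons have margin one, and all others have margin at least $2-\frac32\delta d>1$. By operator–nuclear duality, $\gamma=1$, and (MM) and (SC) hold. Condition (TC) is immediate when $\ell'(1)<0$.

For (ND), we use Lemma E.1 of Anonymous (2026). At $h=d$, with $\Delta^\star=U\Sigma V^\top$, it states that the Hessian is positive semidefinite, and that its kernel consists of the zero-sum weight changes $p$ for which $U^\top\big(\sum_jp_j\Delta_j\big)V$ is symmetric. Here $U=W^\star$ and $V=I$, so that matrix is

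$$
\operatorname{diag}\big(|z_0^\star|,\dots,|z_{d-1}^\star|\big)\sum_\chi p_\chi\chi\chi^\top .
$$

Since $|z_0^\star|\ne|z_i^\star|$ for $i\ne0$, symmetry forces $\sum_\chi p_\chi\chi_0\chi_i=0$ for every $i\ne0$. The zero-sum condition gives the same equation for $i=0$. The Hadamard rows are linearly independent, so $p=0$.

**Part (b).** By (D.1), every reference curve satisfies the strict inequalities (5.1) on the compact interval $[1,T]$. Hence so does every curve that is uniformly close enough to it. If (b) failed along a sequence $\lambda_m\downarrow0$, this would contradict Lemma D.3.

**Part (c).** The initial point lies on a reference curve, at time $\lambda$. By Lemma D.1, the only solution is $K(s)=Q(s)=\operatorname{diag}(u(s+\lambda))O$. Now (5.1) follows from (D.1). □

*Proof of Corollary 5.3.* Suppose that the claim fails along a sequence of perturbations, or of perturbations and step sizes, tending to zero. In the discrete case, interpolate the iterates linearly. All curves stay in a bounded set on $[0,T]$. On that set the perturbed gradients converge uniformly and are uniformly Lipschitz. At iteration $t$, each momentum buffer differs from the current factor gradient by $O(\beta^t+\eta)$, and this error tends to zero in $L^1([0,T])$.

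By Lemma D.2, a subsequence converges uniformly to a solution of the unperturbed problem. That solution satisfies the strict inequalities (5.1). So do the approximating curves from some index on, which is a contradiction. □
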